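\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mz}{\mathcal{Z}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\mn}{\mathcal{N}}
\newcommand{\mt}{\mathcal{T}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf The price of depth in deep learning under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
This paper determines how the excess risk of empirical risk minimization depends on the width $N$ and the depth $L$ of a neural network when the data are $\psi$-weakly dependent. Put $V=N^2L^2\log N$.
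Firstly, for an arbitrary compact input set, we find up to constants the value of $V$ needed to approximate the $s$-H\"older functions within $\delta$. It is the sum of the dyadic covering numbers of the set down to the scale $\delta^{1/s}$.
Secondly, on a regular set of dimension $D$, we bound the worst-case excess risk from above and below by $V^{-s/D}+\min\{1,\sqrt{V\tau/n}\}$, where $\tau$ is the lag at which the dependence coefficients fall to $N^{-\Theta(L)}$.
Under geometric decay the bounds match up to constants, and $V\tau\asymp N^2L^3\log^2N$.
Under polynomial decay of any order, a power of $n$ is lost with respect to independent data, and the usual networks of logarithmic depth can be inconsistent.

\section{Introduction}
Let $Z_1,\dots,Z_n$ be consecutive observations of a stationary ergodic process $Z_t=(X_t,Y_t)$ with values in $\mz=\mx\times[-1,1]$, where $\mx\subset[0,1]^d$ is compact and nonempty. For a Lipschitz loss $\ell:[-1,1]^2\to[0,\infty)$, the risk and the empirical risk of a predictor $h:\mx\to[-1,1]$ are
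\[
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t).
\]
A minimizer $h^*$ of $R$ over all measurable predictors is called a best predictor, and $R(h)-R(h^*)$ is the excess risk of $h$.

A deep neural network (DNN) of depth $L$ with activation $\sigma$ is a map $A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$, where the $A_i$ are affine and $\sigma$ acts on each coordinate. Its width is the size of its largest hidden layer. Its weights are all the coefficients of the $A_i$, biases included. Let $\mh_\sigma(L,N)$ be the set of networks $\R^d\to\R$ with depth at most $L$, width at most $N$ and weights in $[-N,N]$. Throughout,
\[
V=N^2L^2\log N .
\]

The starting point is the work of Kengne \cite{K}, which treats two questions. The first is the approximation of $s$-H\"older functions on any compact set, for a broad class of activations. Following \cite{OK}, the accuracy $\delta$ is obtained there with depth $O(\log(1/\delta))$ and $O(\delta^{-d/s}\log(1/\delta))$ weights, whatever the set.
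For the ReLU on the cube, the sharp rate $V^{-s/d}$ is due to \cite{SYZ} when $s\le1$; higher smoothness is studied in \cite{LSYZ,Si,Y,Na}, and bounded weights in \cite{OB}. ReLU rates in terms of the Minkowski dimension are given in \cite{NI,NL}. For other activations, see \cite{ZLZ}, where the weights are unrestricted, and \cite{LWWZ}. These rates describe the input set through a dimension. Our first result treats each set individually.
\begin{itemize}
\item[(i)] For every compact $\mx$, we determine up to constants the network size needed for a given accuracy. The constants do not depend on $\mx$ (Theorem \ref{thA}).
\end{itemize}

The second question, which is the main one, is whether the empirical risk minimizer (ERM) keeps its usual rate under the $\psi$-weak dependence of \cite{DL}. In \cite{K}, a rate arbitrarily close to $n^{-s/(2s+d)}$ is announced for coefficients $O(r^{-\gamma})$ with $\gamma>3$; see also \cite{KW1,KW2}. Rates that are optimal up to logarithms are now known for Markov chains \cite{AK} and for several kinds of geometrically mixing processes \cite{KW3}. Polynomial mixing is studied in \cite{DM}, and physical dependence in \cite{BKL}, under a Lipschitz constraint on the networks.

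Weak dependence controls covariances of Lipschitz functions only, whereas a network in $\mh_\sigma(L,N)$ can read details of its input of size $N^{-cL}$. Such details may remain frozen for a long time. That fine digits can keep a memory of the past is familiar from \cite{An}. Our second result shows that this is what governs the ERM.
\begin{itemize}
\item[(ii)] We give two-sided bounds for the worst-case excess risk as a function of $N$, $L$, $n$ and the dependence coefficients (Theorem \ref{thB}). They give the exact order under geometric and stretched exponential decay. We also construct one process, with coefficients decaying faster than every power, on which the estimator of \cite{K} is inconsistent (Theorem \ref{thC}).
\end{itemize}

Notations and assumptions are collected in Section 2. Section 3 states the approximation result, and Section 4 the results on the excess risk. All proofs are in Section 5.

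\section{Notations and assumptions}
\subsection{Some notations}
\begin{itemize}
\item $\|\cdot\|$ is the maximum norm and $B(x,r)$ is a closed ball. $\mn(U,\rho)$ is the least number of balls of radius $\rho$ that cover $U$. For a class of functions, the norm is $\|h\|_{\infty,\mx}=\sup_{\mx}|h|$.
\item For $s>0$, put $\underline s=\lceil s\rceil-1$. The H\"older ball $\mathcal C^s$ consists of the $f:\R^d\to\R$ whose derivatives of orders $0,\dots,\underline s$ are bounded by $1$, and whose derivatives of order $\underline s$ are $(s-\underline s)$-H\"older with constant $1$. Smooth functions on $\mx$ are restrictions of such functions.
\item $\mn_j(\mx)$ is the number of half-open dyadic cubes of side $2^{-j}$ that meet $\mx$, and
\[
H_\mx(\delta)=\sum_{j=0}^{J(\delta)}\mn_j(\mx),\qquad J(\delta)=\lceil s^{-1}\log_2(1/\delta)\rceil .
\]
Since $\mn_{j+1}\le2^d\mn_j$, changing $J(\delta)$ by a constant changes $H_\mx(\delta)$ by a bounded factor.
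\item The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.
\end{itemize}

\subsection{Assumptions and weak dependence}
\begin{enumerate}
\item[(\textbf{A1}):] $\sigma$ is Lipschitz on $\R$ and not affine. There are $t_1\in\R$ and $b_1\neq0$ such that $\sigma(t_1+u)=\sigma(t_1)+b_1u+O(u^2)$ as $u\to0$.
\item[(\textbf{A2}):] There are $D>0$ and $A\ge1$ such that, for all $x\in\mx$ and $0<\rho\le r\le1$,
\[
A^{-1}(r/\rho)^D\le\mn(\mx\cap B(x,r),\rho)\le A(r/\rho)^D .
\]
\end{enumerate}
Assumption (\textbf{A1}) covers the activations of \cite{K}, as well as the sigmoid, $\tanh$, softplus, GELU and the sine. Assumption (\textbf{A2}) holds for cubes, compact smooth manifolds and the middle-thirds Cantor set. It is not used in Theorem \ref{thA}.

For $g:\mz^u\to\R$, let $\lip(g)$ be the Lipschitz constant for the distance $\sum_i\|z_i-z_i'\|$.

\begin{Def}[\cite{DL,DD}]
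Let $\epsilon=(\epsilon(r))_{r\ge1}$ be nonincreasing with limit $0$. The process is $(\psi,\epsilon)$-weakly dependent if
\begin{equation}\label{wd}
\big|\cov\big(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v})\big)\big|\le\psi(\lip(g_1),\lip(g_2),u,v)\,\epsilon(r)
\end{equation}
for all Lipschitz $g_1,g_2$ bounded by $1$, whenever $\max_i s_i+r\le\min_jt_j$.
\end{Def}
Here $\psi(a,b,u,v)$ is any one of $vb$, $ua+vb$, $uvab$ and $ua+vb+uvab$. These give $\theta$-, $\eta$-, $\kappa$- and $\lambda$-weak dependence. The lag at which the coefficients reach the level $x>0$ is
\[
\tau(x)=\min\{r\ge1:\ \epsilon(r)\le x\}.
\]
Let $\mathcal P$ be the set of stationary ergodic $(\psi,\epsilon)$-weakly dependent processes on $\mz$ that have a best predictor in $\mathcal C^s$.

\section{Approximation of H\"older functions on a compact set}
Define the approximation error
\[
e_\mx(L,N)=\sup_{f\in\mathcal C^s}\ \inf_{h\in\mh_\sigma(L,N)}\|f-h\|_{\infty,\mx}.
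\]

\begin{thm}\label{thA}
Assume (\textbf{A1}). There are $c,C>0$, depending only on $\sigma,d,s$, with the following property. Let $\mx\subset[0,1]^d$ be compact and nonempty, let $0<\delta<c$, and suppose that
\begin{equation}\label{side}
N\ge\big(\log(1/\delta)\big)^C,\qquad L\ge C\Big\lceil\frac{\log(1/\delta)}{\log N}\Big\rceil^2 .
\end{equation}
\begin{enumerate}
\item[(a)] If $N^2L^2\log N\ge C\,H_\mx(\delta)$, then $e_\mx(L,N)\le\delta$.
\item[(b)] If $N^2L^2\log N\le c\,H_\mx(\delta)$, then $e_\mx(L,N)>\delta$.
\end{enumerate}
\end{thm}

\begin{rmrk}\rm
The last term of $H_\mx(\delta)$ alone would not give the right answer. For a regular grid of mesh $\delta^{1/(2s)}$, the sum exceeds that term by a factor of order $\log(1/\delta)$. On every compact set, the theorem gives the accuracy $\delta$ with bounded depth and $O(\delta^{-d/s}/\log(1/\delta))$ weights.
\end{rmrk}

Under (\textbf{A2}) we have $H_\mx(\delta)\asymp\delta^{-D/s}$. Call $(L,N)$ \emph{admissible} if
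\[
N\ge N_0,\qquad L_0\le L\le\exp(N^{c_0}),
\]
where $N_0,L_0$ are large and $c_0>0$ is small, depending only on $\sigma,d,s,D,A$. For $\delta\asymp V^{-s/D}$ we have $\log(1/\delta)\le C(\log N+\log L)$, so (\ref{side}) holds for admissible pairs. Therefore
\begin{equation}\label{rate}
e_\mx(L,N)\asymp V^{-s/D}.
\end{equation}
In view of \cite{SYZ,OB,NL,Na}, no novelty is claimed for the special case (\ref{rate}) when $\sigma$ is the ReLU.

\section{Excess risk bounds}
Let $\overline\mh_\sigma(L,N)$ be the class obtained by clipping the outputs of $\mh_\sigma(L,N)$ to $[-1,1]$. Let $\widehat h_n$ be \emph{any} measurable minimizer of $\widehat R_n$ over this class. Set
\[
\mathcal E_n(L,N)=\sup_{\mathcal P}\E\big[R(\widehat h_n)-R(h^*)\big],\qquad
\Delta_n(a)=V^{-s/D}+\min\bigg\{1,\sqrt{\frac{V\,\tau(N^{-aL})}{n}}\bigg\}.
\]

\begin{thm}\label{thB}
Assume (\textbf{A1}) and (\textbf{A2}). There are $c,C>0$, depending only on $\sigma,d,s,D,A$ and $\ell$, such that the following holds for each of the four functions $\psi$, every sequence $\epsilon$, every admissible $(L,N)$ and every $n\ge2$.
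\begin{enumerate}
\item[(a)] For every Lipschitz loss, $\mathcal E_n(L,N)\le C\Delta_n(C)$.
\item[(b)] For $\ell(y',y)=|y'-y|^\alpha$ with $\alpha\in\{1,2\}$,
\[
c\,\Delta_n(c)^\alpha\le\mathcal E_n(L,N)\le C\,\Delta_n(C)^\alpha .
\]
\end{enumerate}
\end{thm}

Thus the effective sample size is $n/\tau(N^{-\Theta(L)})$. It depends on the network as well as on the process. For independent data $\tau\equiv1$, and the best rate is $n^{-\alpha s/(2s+D)}$, with no logarithmic factor.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thB}(b), let $\mathcal E_n^*$ be the infimum of $\mathcal E_n(L,N)$ over the admissible pairs.
\begin{enumerate}
\item[(a)] Let $\epsilon(r)=\exp(-ar^\beta)$ with $a,\beta>0$. Then, with constants that also depend on $a,\beta$,
\[
\mathcal E_n(L,N)^{1/\alpha}\asymp V^{-s/D}+\min\bigg\{1,\sqrt{\frac{V(L\log N)^{1/\beta}}{n}}\bigg\},\qquad
\mathcal E_n^*\asymp\Big(\frac{(\log n)^{1/\beta}}{n}\Big)^{\frac{\alpha s}{2s+D}} .
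\]
The latter order is attained at the fixed depth $L_0$.
\item[(b)] Let $\epsilon(r)=r^{-\gamma}$ with $\gamma>0$. Then, with $c,C$ independent of $\gamma$,
\[
c\,n^{-\frac{\alpha s}{2s+D+c/\gamma}}\le\mathcal E_n^*\le C\,n^{-\frac{\alpha s}{2s+D+C/\gamma}} .
\]
If $L\log N\ge C\gamma\log n$, then $\mathcal E_n(L,N)\ge c$. If $L\log N\le c\gamma\log n$, $V\le\sqrt n$ and $V\to\infty$, then $\mathcal E_n(L,N)\to0$.
\end{enumerate}
\end{cor}

Depth can cost a power of $n$ even under geometric decay. For instance, if $\beta=1$ and $L=N$, the best rate is $n^{-\alpha s/(2s+5D/4)}$ up to logarithms.

The worst process in Theorem \ref{thB} depends on $n$. The next result uses a single process, and the sparse classes of \cite{K}. Let $\mathcal G(L,N,S,B)$ be the set of ReLU networks on $\mx=[0,1]$ with depth at most $L$, width at most $N$, at most $S$ nonzero weights, all in $[-B,B]$, and $\|h\|_{\infty,\mx}\le1$.

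\begin{thm}\label{thC}
Let $\ell(y',y)=|y'-y|$. Suppose that $N_n\to\infty$, $S_n-L_n\to\infty$, $B_n\ge1$ and $L_n\log B_n/\log n\to\infty$. There are a stationary ergodic process with $h^*\equiv1$ and integers $n_j\to\infty$ such that:
\begin{enumerate}
\item[(a)] the process is $(\psi,\epsilon)$-weakly dependent for all four $\psi$, with $\epsilon(r)=O(r^{-\gamma})$ for every $\gamma>0$;
\item[(b)] for every choice of ERMs $\widehat h_n$ over $\mathcal G(L_n,N_n,S_n,B_n)$, $R(\widehat h_{n_j})-R(h^*)\to1/2$ in probability.
\end{enumerate}
\end{thm}

\begin{rmrk}\rm
In \cite[Theorem 4.1]{K}, $L_n\asymp\log n$ while $N_n,S_n,B_n$ grow polynomially. Theorem \ref{thC} applies, so the rate stated in \cite[Remark 4.2]{K} does not hold in general. The inequality from which that rate is read contains a variance factor $C_{n,1}$, which depends on the network class and need not stay bounded.
\end{rmrk}

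\begin{rmrk}\rm
The lower bounds concern the ERM, and not all possible estimators. The two constants in the exponent of $N^{-aL}$ are not shown to coincide. This has no effect on the order in Corollary \ref{cor}(a). In Corollary \ref{cor}(b) it leaves the coefficient of $1/\gamma$ undetermined.
\end{rmrk}

\section{Proofs of the main results}
We use two standard estimates; see \cite{OK,OB}. Consider a network of depth $L$ whose width, weights and input dimension are at most $W\ge2$. By induction on the layers, it is $W^{CL}$-Lipschitz in its input. On the unit cube it is also $W^{CL}$-Lipschitz in its weights. Rounding the weights gives
\begin{equation}\label{ent}
\log\mn(\mh_\sigma(L,N),\delta)\le CN^2L\big(L\log N+\log(1/\delta)\big),\qquad0<\delta<1 .
\end{equation}
The same bound holds after clipping.

\subsection{Networks that compute with bits}
The constructions below combine several classical ideas: Fourier representations with random sampling \cite{Ba,SX}, signal restoration \cite{vN}, bit extraction \cite{BHLM}, compact encodings of trees \cite{Ja}, and shifted grids \cite{LSYZ}.

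Since $\sigma$ is continuous and not affine, there are $t_0\in\R$ and $b_0>0$ such that $\sigma(t_0+2b_0)-2\sigma(t_0+b_0)+\sigma(t_0)\ne0$. Define the four-neuron gate
\[
G(x,y)=\frac{\sigma(t_0+b_0x+b_0y)-\sigma(t_0+b_0x)-\sigma(t_0+b_0y)+\sigma(t_0)}{\sigma(t_0+2b_0)-2\sigma(t_0+b_0)+\sigma(t_0)},\qquad\phi(y)=G(1,y).
\]
The function $G$ is Lipschitz on $\R^2$, vanishes when $xy=0$, and satisfies $G(1,1)=1$. So $G$ multiplies bits exactly and $\phi$ copies them exactly. By continuity, $\phi([0,1])\supset[0,1]$.

\begin{lem}\label{shallow}
Let $\Lambda\ge2$, let $F\in C^2(\R)$ satisfy $|F|,|F'|,|F''|\le\Lambda$, and let $E\subset[-2,2]$ have at most $2^\Lambda$ points. There is a network $\widetilde F$ of depth $1$, with width and weights at most $\Lambda^C$, such that $g=\widetilde F-F$ satisfies
\[
|g|\le1/\Lambda\ \text{ on }[-2,2],\qquad|g(x)-g(y)|\le|x-y|/\Lambda\ \text{ for }x,y\in E .
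\]
\end{lem}
\pf Write $\nabla f=f(\cdot+b_0)-f$, $v=\nabla\sigma$ and $u=\nabla v$. Both $u$ and $v$ are bounded and Lipschitz, and $u\not\equiv0$. For large $T$, put
\[
\omega(t)=e^{-|t|/T},\qquad U(y,\xi)=\int u(t)\omega(t-y)e^{-i\xi t}dt,\qquad I=\int|U(0,\xi)|^2d\xi=2\pi\!\int u^2\omega^2\ge c .
\]
We have $u\omega=\nabla(v\omega)-v(\cdot+b_0)\nabla\omega$, with $\|v\omega\|_2^2\le CT$ and $\|\nabla\omega\|_2^2\le C/T$. By Plancherel's identity, the frequencies $|\xi|\le T^{-2/3}$ contribute at most $CT^{-1/3}$ to $I$. Since $\|(u\omega)'\|_2^2\le CT$, those with $|\xi|\ge T$ contribute at most $C/T$. Hence $\Omega=\{T^{-2/3}\le|\xi|\le T\}$ contributes at least $I/2$.

For $|y|\le T$ we have $|\omega'(t-y)|\le e\,\omega(t)/T$, so $\int|\partial_yU|^2d\xi\le e^2I/T^2$. Thus
\[
\int_\Omega\Big(\frac1T+T\int_{-T}^T|\partial_yU(y,\xi)|^2dy\Big)d\xi\le2+2e^2I\le CI .
\]
Choose $\xi\in\Omega$ at which the integrand is at most $C|U(0,\xi)|^2$. Then $|U(0,\xi)|\ge cT^{-1/2}$. By the Cauchy--Schwarz inequality, $|U(y,\xi)/U(0,\xi)-1|\le C\sqrt{|y|/T}$ for $|y|\le T$. Now
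\[
\frac1{U(0,\xi)}\int u(y+t)\omega(t)e^{-i\xi t}dt=e^{i\xi y}\,\frac{U(y,\xi)}{U(0,\xi)} .
\]
Take $y=ax/\xi$ with $|a|\le T^{1/6}$ and $|x|\le3$, and restrict the integral to $|t|\le T^2$. This approximates $e^{iax}$ within $CT^{-1/12}$ by a mixture $\int\sigma(a'x+b')\,d\mu(a',b')$. The total variation of $\mu$, and $|a'|,|b'|$ on its support, are at most $CT^2$.

Extend $F|_{[-3,3]}$ by reflection to a periodic $\Lambda$-Lipschitz function. Its Fej\'er mean of order $m$ has error at most $C\Lambda m^{-1/2}$ and coefficients at most $\Lambda$. Take $m$, and then $T$, to be large fixed powers of $\Lambda$, and take real parts. We obtain a real mixture within $\Lambda^{-3}/64$ of $F$ on $[-3,3]$. Its average $F_1$ over shifts in $[-\Lambda^{-2}/8,\Lambda^{-2}/8]$ satisfies $|F_1-F|,|F_1'-F'|\le1/(4\Lambda)$ on $[-2,2]$.

Finally, $F_1$ is the expectation of a random one-neuron network whose weights, supremum on $[-2,2]$ and Lipschitz constant are at most $\Lambda^C$. Average $\Lambda^{C'}$ independent copies. Apply Hoeffding's inequality to the at most $4^\Lambda$ difference quotients on $E$, and to the values on a grid of mesh $\Lambda^{-C-4}$. For large $C'$, a union bound shows that some realization has the required properties.\qed

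In the rest of this subsection, $\nu\ge3$ is a fixed integer, $K=2^w$ is sufficiently large, $M=K^\nu$, and $k$ is an integer with $1\le k\le K^{1/4}$. Lemma \ref{shallow} is always used with $\Lambda=K^3$. All the networks constructed have weights at most $K^C$. A network is \emph{narrow} if its width is also at most $K^C$. The constants in the bounds on widths and weights do not depend on $\nu$. Those in the bounds on depths may.

\begin{lem}\label{comp}
For each integer $1\le t\le2^K$ there is a narrow network $\Theta_t$ of depth $2t$ that maps $[-2,2]$ into $[-K^{-2},1+K^{-2}]$ and satisfies
\[
|\Theta_t(y)-\ind\{y>0\}|\le K^{-t}\quad\text{for }K^{-t}\le|y|\le2 .
\]
\end{lem}
\pf Fix an odd $C^2$ function $F_0$ with $\min(y,1)\le F_0(y)\le1$ for $y\ge0$, and put $F(y)=F_0(4Ky)$. In Lemma \ref{shallow}, $g$ is $\Lambda^{C_0}$-Lipschitz, with $C_0$ independent of $E$.

Choose $E\supset\{0,\pm1\}$ so that, for $a\in\{0,\pm1\}$ and $|b|\le1$, some point of $E$ between $a$ and $a+b$ is within $\Lambda^{-C_0-1}\max(|b|,K^{-t})$ of $a+b$. A geometric grid does this with $C\Lambda^{C_0+1}t\log K\le2^\Lambda$ points. Then
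\[
|g(a+b)-g(a)|\le2\Lambda^{-1}\max(|b|,K^{-t}).
\]
Set $Q(y)=(\widetilde F(y)-\widetilde F(-y))/(\widetilde F(1)-\widetilde F(-1))$. This function is odd, and $|Q-F|\le3/\Lambda$ on $[-2,2]$. Moreover
\[
Q(y)\ge Ky\ \text{ if }K^{-t}\le y\le\tfrac1{4K},\qquad|Q(y)-1|\le K^{-1}\max(|y-1|,K^{-t})\ \text{ if }|y-1|\le\tfrac12 .
\]
So $t$ iterations bring any $y\in[K^{-t},2]$ within $3/\Lambda$ of $1$, and $t$ more bring it within $K^{-t}$. Take $\Theta_t=(1+Q^{\circ2t})/2$.\qed

Say that a network \emph{computes} a map $f$ between sets of binary words if, for each $z$ in the domain, every input within $1/4$ of $z$ gives an output within $1/4$ of $f(z)$. Such networks can be composed. Applying $\Theta_t(\cdot-1/2)$ to an approximate bit \emph{restores} it to the accuracy $K^{-t}$. We need four facts.
\begin{itemize}
\item[(F1)] One narrow layer computes the identity on a bit and maps $[-2,2]$ into $[-K^{-2},1+K^{-2}]$. Apply Lemma \ref{shallow} to a smooth step. We use this without mention to carry bits alongside other subnetworks.
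\item[(F2)] Suppose a network of depth $t$, with width and weights at most $K^a$, is within $1/8$ of $f$ on exact inputs. It is $K^{Cat}$-Lipschitz, so it computes $f$ once it is preceded by $O(at)$ restoring layers. The requirement $Cat\le2^K$ holds in every use below.
\item[(F3)] If a linear form in the bits takes its values in $\{0,\dots,K\}$, any Boolean function of that form is computed by a narrow network of bounded depth. Apply Lemma \ref{shallow} to a smooth interpolant, and then (F2). This covers all functions of $w$ bits, and counting the ones among $K$ bits.
\item[(F4)] A Boolean circuit with fan-in two, size $(kw)^C$ and depth $C\log(kw)$ is computed by a narrow network of depth $Ck$. Indeed, cut the circuit into slices of depth $\lfloor\log_2w\rfloor$. Each output of a slice depends on at most $w$ of its inputs, so (F3) applies. Such circuits exist for comparing or multiplying two $O(kw)$-bit integers, and for adding $O(kw)$ of them \cite[Chapter 1]{Vo}.
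\end{itemize}

\begin{lem}\label{mem}
Let $b\le K^2$ and $\lambda\le2^{\sqrt K}$ be powers of two. Consider a table of at most $M^2\lambda^2/b$ records, each made of $b$ digits in base $K$. The map from the address to the record, both written in binary, is computed by a network of depth $C\lambda$ and width $CM+K^C$.
\end{lem}
\pf Split the address into four indices $(i,j,t,t')$, taking $M$, $M/b$, $\lambda$ and $\lambda$ values. By (F3), compute the indicator vectors of the base-$K$ digits of $i$ and $j$. By (F2), we may regard these vectors and the bits of $t,t'$ as exact.

In $\nu$ layers of gates $G$, form the indicator vectors $e\in\{0,1\}^M$ of $i$ and $e'\in\{0,1\}^{M/b}$ of $j$. Carry them, and the bits of $t,t'$, by $\phi$. Each of $\ind\{t=m\}$ and $\ind\{t'=m\}$, for $1\le m\le\lambda$, is produced by a chain of $\log_2\lambda$ gates placed just before the layer where it is used. Only $O(1+\log\lambda)$ chains meet any one layer.

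Start with registers $x_1=\dots=x_b=0$. For $m=1,\dots,\lambda$, use two layers to perform
\[
x_l\leftarrow\phi(\phi(x_l))+G\Big(\ind\{t=m\},\ \sum_{j'}G\big(e'_{j'},\textstyle\sum_{i'}W_{m,i',j',l}\,e_{i'}\big)\Big),\qquad1\le l\le b,
\]
where $W_{m,i',j',l}\in[0,1]$. This takes $O(M)$ neurons per layer, with bounded weights. At the end $x_l=\phi^{\circ2(\lambda-t+1)}(W_{t,i,j,l})$. As $\phi([0,1])\supset[0,1]$, this value can be prescribed freely in $[0,1]$ for each $(t,i,j,l)$.

It remains to store $\lambda$ digits in one value. Put $I_a=[a/K,(a+1/2)/K]$ for $0\le a<K$. Approximating $2\cos(2\pi Kx)$ gives a narrow layer $S$ with $S(I_a)\supset[0,1]$ for all $a$. Another narrow layer returns the bits of $a$ on $I_a$, within $1/8$.

Run $\lambda$ rounds of a fixed depth $C_1$. In round $m$, read the digit of each $x_l$, and keep it as the answer if $t'=m$; this is possible by (F3). At the same time, replace $x_l$ by $\phi^{\circ(C_1-1)}(S(x_l))$. This map sends every $I_a$ onto a set containing $[0,1]$. Hence, for any digits $a_1,\dots,a_\lambda$, choosing preimages backwards gives an initial value whose orbit visits $I_{a_1},\dots,I_{a_\lambda}$. Choose the $W$'s accordingly, and restore the answer once.\qed

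\begin{lem}\label{tree}
Let $p\le kw$, let $\mathcal S\subset\{0,1\}^p$ be nonempty, and let $\mt$ be the set of nonempty prefixes of its words. Give each element of $\mt$ a label of bounded length. The map sending $z\in\mathcal S$ to the labels of its $p$ prefixes is computed by a network of width $CM+K^C$ and depth
\[
C\big(k^2+\sqrt{|\mt|/(M^2w)}\big).
\]
\end{lem}
\pf If $p\le w$, use (F3). Otherwise, order $\mathcal S$ lexicographically. The cost of a word is the number of its prefixes that are not prefixes of its predecessor. Each cost is at most $p$, and the costs add up to $|\mt|$. Cut $\mathcal S$ into groups of consecutive words with total cost in $[p,2p)$, the last group being possibly cheaper. There are $P\le2|\mt|/p$ groups.

The prefixes of the words in a group form a tree with at most $3p$ edges. The record of the group is the depth-first walk on this tree, with the bit and the label written on each downward step. It has $O(p)$ bits after padding.

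Given $z$ and the record of its group, the labels are obtained by (F4). Indeed, the heights along the walk are partial sums. The ancestor at height $j$ of the current node is given by the last downward step that reached height $j$. One then selects the unique step that reaches height $p$ and whose ancestors spell $z$. These operations have circuits of polynomial size and depth $O(\log p)$.

The index of the group has $m=\lceil\log_KP\rceil\le k$ digits in base $K$, which we find one at a time. The first $i$ digits specify a range of groups, divided into at most $K$ subranges. Table $i$ lists the first word of each subrange, and marks the absent subranges. The next digit is one less than the number of listed words that are at most $z$. By (F3) and (F4), the comparisons and counts take total depth $Ck^2$.

Table $i$ has at most $PK^{i-m}+1$ records of $O(Kp/w)\le K^2$ digits. It therefore holds at most $C|\mt|w^{-1}K^{i+1-m}+K^2$ digits. Put $\lambda_0=\sqrt{|\mt|/(M^2w)}$. Lemma \ref{mem} reads table $i$ in depth $C(1+\lambda_0K^{(i+1-m)/2})$, and the table of group records in depth $C(1+\lambda_0)$. Its condition on $\lambda$ holds because $|\mt|\le2^{p+1}$. These depths add up to at most $C(k+\lambda_0)$.\qed

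A continuous network cannot produce valid digits for every real input. The next lemma removes this difficulty. It also magnifies a small cube, which will be needed for the lower bound on the excess risk.

\begin{lem}\label{zoom}
Let $2\le p\le kw$, $0<r\le4$, $\|x_0\|\le2$ and $\Gamma=(2^{-p}\Z\cap[0,1))^d$. Suppose that $\Psi$ computes the map from the bits of $\bar y\in\Gamma_0\subset\Gamma$ to the bits $a_l$ of a number $F(\bar y)=-2+\sum_{l=1}^{kw}2^{2-l}a_l$. There is a network $h$ with
\[
\mathrm{depth}(h)\le\mathrm{depth}(\Psi)+Ck^2+\log_K(4/r),\qquad\mathrm{width}(h)\le(d+1)\,\mathrm{width}(\Psi)+K^C
\]
and the following property. Let $y\in[\frac14,\frac34]^d$, $|z|\le1$ and $\eta\ge K^{-k}$. If every $\bar y\in\Gamma$ within $2^{-p}$ of $y$ belongs to $\Gamma_0$ and satisfies $|F(\bar y)-z|\le\eta$, then $|h(x_0+ry)-z|\le C\eta$.
\end{lem}
\pf Put $t=4k$ and $\vartheta=1/(8(d+1))$. Write $\approx$ for equality up to $O(K^{-t})$.

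\emph{Holding the input.} By (\textbf{A1}), $\iota(u)=(\sigma(t_1+u)-\sigma(t_1))/b_1=u(1+O(|u|))$. For each coordinate $j$, start from $K^{-3k}2^p(x-x_0)_j$. Apply $\iota$ repeatedly, with gains at most $K$ whose product is $1/r$, all but the first being equal to $K$. Then apply $\iota$ with gain $1$ for $Ck^2$ layers. The magnitudes of the successive signals add up to $O(k^2K^{-2k})$, which also bounds the relative error. So $2^py_j$, multiplied by $K^{-3k}$, is available throughout these last layers, with an error in $2^py_j$ of at most $Ck^2K^{-k}\le\vartheta/4$.

\emph{Digits.} We use channels $i=0,\dots,d$. For each coordinate, channel $i$ finds the integer part of $\xi=2^py_j+i/(d+1)$ by the recursion $\xi_0=0$ and
\[
\xi_m=\xi_{m-1}+K^{k-m}\sum_{l=1}^{K-1}\ind\{\xi-\xi_{m-1}-lK^{k-m}>0\},\qquad m=1,\dots,k.
\]
Each indicator is realized as $\Theta_t(K^{-3k}a)$. Here $a$ is the value of $\xi-\xi_{m-1}-lK^{k-m}$ formed from the held signal and the earlier indicators, which are restored in parallel. All arguments of $\Theta_t$ stay in $[-2,2]$, even when earlier indicators are wrong.

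Call a channel \emph{sound} if $|a|>\vartheta$ in all its comparisons. By induction, each $a$ in a sound channel is within $\vartheta/2$ of its ideal value, and each comparison is right. Such a channel yields, by (F3), the bits of a point $\bar y_i\in\Gamma$ within $2^{-p}$ of $y$. For each coordinate, at most one channel has $\mathrm{dist}(\xi,\Z)<4\vartheta$. Hence some channel has $|a|\ge3\vartheta$ in all its comparisons.

\emph{Flags.} To each comparison attach the alarm $\Theta_t(K^{-3k}(a+2\vartheta))-\Theta_t(K^{-3k}(a-2\vartheta))$, and restore it. The result is $\approx1$ if $|a|\le\vartheta$, is $\approx0$ if $|a|\ge3\vartheta$, and always lies in $[-K^{-2},1+K^{-2}]$. Let $\Sigma_i$ be the sum of the at most $dkK$ alarms of channel $i$, and put $v_i=\Theta_t(K^{-2}(1/2-\Sigma_i))$. Then $v_i\approx0$ for each unsound channel, and $v_i\approx1$ for at least one channel.

\emph{Output.} Run a copy of $\Psi$ in each channel. Restore the $v_i$ to the accuracy $K^{-t}/\lip(\Theta_t)$, which takes $O(k)$ layers. Put
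\[
s_i=\Theta_t\Big(\frac{v_0+\dots+v_i-1/2}{d+1}\Big),\qquad-1\le i\le d .
\]
Then $s_{-1}\approx0$, $s_d\approx1$, and $s_i\approx s_{i-1}$ if channel $i$ is unsound. Let $a_{il}$ be the restored outputs of channel $i$, and set
\[
h=-2+\sum_{i=0}^d\sum_l2^{2-l}\big(G(s_i,a_{il})-G(s_{i-1},a_{il})\big).
\]
The numbers $\pi_i=G(s_i,1)-G(s_{i-1},1)$ are bounded, and $\sum_i\pi_i\approx1$. A sound channel contributes $\approx\pi_i(F(\bar y_i)+2)$. An unsound channel has $\pi_i\approx0$ and contributes $\approx0$, whatever the real numbers $a_{il}$, because $G$ is Lipschitz on $\R^2$. Therefore $|h-z|\le C\eta$.\qed

We now fix $\nu$ larger than all the exponents in the bounds $K^C$ above. Given a large $N$, let $K$ be the largest power of two with $K^\nu\le cN$, for a small constant $c$. Then all widths and weights above are at most $N$, and
\begin{equation}\label{KM}
M\asymp N,\qquad w\asymp\log N .
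\end{equation}

\subsection{Proof of Theorem \ref{thA}}
(a) Let $J=J(\delta)+J_0$, where $J_0$ is a large constant. Change variables by $y=x/2+1/4$, which is the case $r=2$ of Lemma \ref{zoom}. Keep the names $\mx$ and $f$ for the transformed set and function. Covering numbers and H\"older norms change by bounded factors.

We use a multiscale quantization, as in \cite{KT,Si}. To each dyadic cube $Q\subset[0,1)^d$ of level $1\le j\le J$, with lower corner $y_Q$, attach a polynomial
\[
P_Q(y)=2^{-\lceil js\rceil}\sum_{|\beta|\le\underline s}a_{Q,\beta}\big(2^j(y-y_Q)\big)^\beta,\qquad a_{Q,\beta}\in\Z .
\]
It is obtained by rounding, in this basis, the Taylor polynomial of $f$ at $y_Q$ minus $\sum_{Q'\supsetneq Q}P_{Q'}$. By Taylor's formula,
\[
\Big|f-\sum_{Q'\supseteq Q}P_{Q'}\Big|\le C2^{-js}\quad\text{on }Q .
\]
Comparing with the same inequality for the parent of $Q$ gives $|P_Q|\le C2^{-js}$ on $Q$. Norms on polynomials of bounded degree are equivalent, so $|a_{Q,\beta}|\le C$.

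Let $p=\lceil J\max(s,1)\rceil$, and let $\Gamma_0$ be the set of grid points within $2^{-p}$ of $\mx$. For $\bar y\in\Gamma_0$ put $F(\bar y)=\sum_{Q\ni\bar y}P_Q(\bar y)$. Then $|F(\bar y)-f(y)|\le C2^{-Js}$ whenever $\|\bar y-y\|\le2^{-p}$.

Interleaving the bits of the coordinates identifies a cube of level $j$ with a word of length $dj$. Let $\mathcal S$ be the set of cubes of level $J$ that meet $\Gamma_0$. Its prefix set satisfies $|\mt|\le C\sum_{j\le J}\mn_j(\mx)\le CH_\mx(\delta)$. Label each cube $Q$ by $(a_{Q,\beta})_\beta$.

Lemma \ref{tree} returns the labels along the path of $\bar y$. The number $F(\bar y)$ is then a sum of $O(J)$ products of boundedly many $O(J)$-bit numbers, and is computed by (F4). Take $k=\lceil CJ/w\rceil$. By (\ref{side}), $K$ is large and $k\le K^{1/4}$. Lemma \ref{zoom} and (\ref{KM}) give a network with error $C2^{-Js}\le\delta$ on $\mx$, and with depth at most
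\[
C\Big\lceil\frac{\log(1/\delta)}{\log N}\Big\rceil^2+C\sqrt{\frac{H_\mx(\delta)}{N^2\log N}} .
\]
This is at most $L$ when the constant in the theorem is large enough.

\medskip
(b) Now let $J=J(\delta)-J_0\ge0$. Choose $E_0\subset\dots\subset E_J\subset\mx$, where $E_j$ is a maximal $2^{-j}$-separated set, and put $E_{-1}=\emptyset$. Then $|E_j|\ge3^{-d}\mn_j(\mx)$. Let $\chi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $\chi(0)=1$. Consider
\[
f_a(x)=c_12^{-Js}\sum_{j=0}^J\ \sum_{z\in E_j\setminus E_{j-1}}a_z\,\chi(2^j(x-z)),\qquad a_z\in\{0,\dots,\lfloor2^{(J-j)s/2}\rfloor\}.
\]
The bumps of level $j$ have disjoint supports, and their contribution has H\"older norm at most $Cc_12^{-(J-j)s/2}$. So $f_a\in\mathcal C^s$ for small $c_1$.

If $a\ne a'$, take a point $z$ of lowest level with $a_z\ne a_z'$. All other bumps of the same or a higher level vanish at $z$. Hence $|f_a(z)-f_{a'}(z)|\ge c_12^{-Js}>4\delta$ for large $J_0$. The logarithm of the number of functions $f_a$ is at least
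\[
c\sum_{j\le J}|E_j\setminus E_{j-1}|\,(J-j+1)=c\sum_{j\le J}|E_j|\ge cH_\mx(\delta).
\]
If $e_\mx(L,N)\le\delta$, a $(\delta/2)$-cover of $\mh_\sigma(L,N)$ has at least as many elements as this family. By (\ref{ent}) and (\ref{side}), this implies $H_\mx(\delta)\le CV$.\qed

\subsection{Proof of Theorem \ref{thB}: upper bounds}
Put $\alpha=2$ for the squared loss and $\alpha=1$ otherwise. Set $\eta=V^{-s/D}$ and $m_0=\lceil V/\eta^2\rceil$; both $1/\eta$ and $m_0$ are at most $N^{CL}$. Write $g_h(x,y)=\ell(h(x),y)-\ell(h^*(x),y)$ and
\[
\Phi(z_1,\dots,z_m)=\sup_{h\in\overline\mh_\sigma(L,N)}\Big(\E g_h(Z_0)-\frac\alpha m\sum_{i=1}^mg_h(z_i)\Big).
\]
By (\ref{rate}), some $h_0$ in the class has $\E g_{h_0}(Z_0)\le C\eta^\alpha$. Since $\widehat R_n(\widehat h_n)\le\widehat R_n(h_0)$,
\begin{equation}\label{basic}
\E\big[R(\widehat h_n)-R(h^*)\big]\le C\eta^\alpha+\E\Phi(Z_1,\dots,Z_n).
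\end{equation}

By (\ref{ent}), the class has an $\eta^2$-cover with at most $e^{CV}$ elements. For independent copies $Z_i'$ of $Z_0$, it follows that
\begin{equation}\label{iid}
\E\Phi(Z_1',\dots,Z_m')\le C\eta^2+C(V/m)^{\alpha/2}.
\end{equation}
For $\alpha=1$ this is Hoeffding's maximal inequality. For $\alpha=2$ we have $|g_h|\le4$ and $\E g_h^2\le16\E g_h$. Hence $\E\exp\{c(\E g_h-2g_h(Z_0))\}\le1$ for a small absolute $c$, and Jensen's inequality gives (\ref{iid}).

To compare with the dependent sample, we round at random. Choose $\rho\ge N^{-CL}$, the reciprocal of an integer, so small that each $g_h$ varies by at most $\eta^2$ over a distance $\rho$. Given the process, round each coordinate of each $Z_t$ independently to an adjacent point of $\rho\Z$, without bias. Call the result $\widetilde Z_t$. It takes at most $C\rho^{-d-1}$ values. If $|\varphi|\le1$, then $\E[\varphi(\widetilde Z_{t_1},\dots,\widetilde Z_{t_u})\mid Z]$ is a function of $(Z_{t_1},\dots,Z_{t_u})$ bounded by $1$, with Lipschitz constant at most $2(d+1)/\rho$.

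Let $t_1<\dots<t_m$ be spaced by $q$, and fix a grid point $z$. For a suitable sign function $\varphi$,
\begin{align*}
\E\big|P(\widetilde Z_{t_{u+1}}=z\mid\widetilde Z_{t_1},\dots,\widetilde Z_{t_u})-P(\widetilde Z_0=z)\big|
&=\cov\big(\varphi(\widetilde Z_{t_1},\dots,\widetilde Z_{t_u}),\ind\{\widetilde Z_{t_{u+1}}=z\}\big)\\
&\le Cu\rho^{-2}\epsilon(q).
\end{align*}
The inequality follows by conditioning on $Z$ and applying (\ref{wd}). Sum over $z$ and $u$. The law of $(\widetilde Z_{t_i})_{i\le m}$ is then within $Cm^2\rho^{-d-3}\epsilon(q)$ of the product law in total variation.

Take $q=\tau(N^{-C'L})$ with $C'$ large. For $m\le2m_0$, this distance is at most $\eta^2$. Since $\Phi$ is bounded, and rounding changes it by at most $2\eta^2$, the bound (\ref{iid}) also holds for $(Z_{t_1},\dots,Z_{t_m})$.

If $q>n$ there is nothing to prove. Otherwise put $m=\min(\lfloor n/q\rfloor,m_0)$, and partition $\{1,\dots,n\}$ into arithmetic progressions of step $q$ with lengths in $[m,2m)$. The value $\Phi(Z_1,\dots,Z_n)$ is at most a convex combination of the values of $\Phi$ on these progressions. Since $V/m\le\eta^2+2Vq/n$, the upper bounds follow from (\ref{basic}).\qed

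\subsection{Proof of Theorem \ref{thB}: lower bounds}
\begin{lem}\label{hide}
Let $Z_t$ be a function of $(\omega_t,\omega_t')$, where the processes $\omega$ and $\omega'$ are independent. Suppose that $(\omega_t)_{t\le i}$ and $(\omega_t)_{t\ge i+r}$ are independent for every $i$. Suppose also that $Z_t$ is within $\rho\le1$ of a point of $\mz$ determined by $\omega_t$. Then (\ref{wd}) holds at the lag $r$, with $\rho$ in place of $\epsilon(r)$, for all four $\psi$.
\end{lem}
\pf The variables $\E[g_1\mid\omega]$ and $\E[g_2\mid\omega]$ are independent, so $\cov(g_1,g_2)=\E\,\cov(g_1,g_2\mid\omega)$. Given $\omega$, the standard deviations of $g_1$ and $g_2$ are at most $\min(1,u\lip(g_1)\rho)$ and $v\lip(g_2)\rho$.\qed

We also need a way to slow down an i.i.d.\ sequence $(W_i)$. Take independent uniform variables $(U_i)$, and let $A_t$ be the index of the largest $U_i$ with $t-q<i\le t$. Call $(W_{A_t})$ the \emph{$q$-slowed} sequence. It is a factor of an i.i.d.\ process, and its marginal law is that of $W_0$. Its past and future are independent across a gap $q$. The index $A_t$ is nondecreasing, and
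\begin{equation}\label{slow}
P(A_t=A_{t+j})=\frac{q-j}{q+j},\qquad0\le j\le q .
\end{equation}

\emph{Step 1: the approximation term.} By (\textbf{A2}), $\mx$ contains $m=\lceil C'V\rceil$ points at mutual distances at least $cm^{-1/D}$. Disjoint bumps give functions $f\in\mathcal C^s$ with arbitrary values $\pm a$ at these points, where $a=cm^{-s/D}$. Let the $X_t$ be i.i.d.\ and uniform on the points, and let $Y_t=f(X_t)$.

By the Varshamov--Gilbert bound, at least $e^{m/8}$ of these functions are at mutual $L^1(P_{X_0})$ distances at least $a/2$. By (\ref{ent}), an $(a/16)$-cover of $\overline\mh_\sigma(L,N)$ has log-cardinality at most $CV(1+\log C')$, which is less than $m/8$ for large $C'$. So some $f$ is at $L^1$ distance at least $a/8$ from the whole class. Hence $\mathcal E_n(L,N)\ge cV^{-\alpha s/D}$.

\medskip
\emph{Step 2: fitting signs in a very small ball.} Fix $x_*\in\mx$. Put $\rho=N^{-c_1L}$ and $\eta=V^{-3s/D}$. We claim the following for small $c_1,c_2$ and $2\le m\le c_2V$. There is a set $E\subset\mx\cap B(x_*,\rho)$ of $2m$ points such that, for each $a\in(0,1]$, every map $E\to\{-a,a\}$ is within $\eta$ on $E$ of an element of $\overline\mh_\sigma(L,N)$.

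The map $x\mapsto(x-x_*)/(4\rho)+1/2$ sends $\mx\cap B(x_*,\rho)$ onto a set $\mx'\subset[\frac14,\frac34]^d$ with $\mn_j(\mx')\asymp2^{jD}$. Choose $p$ with $2^{pD}\asymp m$, large enough that $\mx'$ has $2m$ points more than $2^{2-p}$ apart. Let $E$ be their preimage, and let $\Gamma_0$ consist of the grid points within $2^{-p}$ of them. With interleaved bits, $\Gamma_0$ has at most $C\sum_{j\le p}2^{jD}\le Cm$ prefixes. Label each of its words by the required sign.

Apply Lemmas \ref{tree} and \ref{zoom} with $r=4\rho$ and $k=\lceil C\log V/w\rceil$, converting the sign into a rounded value of $\pm a$. The error is at most $CK^{-k}\le\eta$, and the depth is at most
\[
C\big((1+\log L)^2+\sqrt{c_2}\,L+c_1L\big)\le L .
\]
Admissibility ensures the last inequality, and also that $k\le K^{1/4}$. This proves the claim.

\medskip
\emph{Step 3: the process.} Put
\[
m=\min(\lfloor c_2V\rfloor,n),\qquad q=\min(\tau(\rho),\lfloor n/m\rfloor),\qquad b=\sqrt{mq/n}\le1 .
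\]
Then $b\asymp\min\{1,\sqrt{V\tau(\rho)/n}\}$, and it remains to prove that $\mathcal E_n(L,N)\ge cb^\alpha$. By Step 1 we may assume $b\ge V^{-s/D}$. For large $N_0$, the ratio $\eta/b^2$ is then as small as we wish.

Write $E=\{x_{i,\zeta}:1\le i\le m,\ \zeta=\pm1\}$. Let $(I_t,\zeta_t)$ be a $q$-slowed uniform sequence on $\{1,\dots,m\}\times\{\pm1\}$. Independently, let the $Y_t$ be i.i.d.\ signs with mean $\mu\in[0,b/2]$. Define
\[
X_t=x_{I_t,\ \zeta_tY_t}.
\]
At a fixed time, $X_t$ is uniform on $E$ and independent of $Y_t$, so the best predictor is constant. Yet $X_t$ reveals $Y_t$ for as long as $\zeta_t$ does not change.

The covariances in (\ref{wd}) vanish for $r\ge q$. For $r<q$ we have $\epsilon(r)>\rho$, and Lemma \ref{hide} applies with $\omega=Y$. So the process belongs to $\mathcal P$.

For $x\in E$, let $S_x=\sum_{t\le n}Y_t\ind\{X_t=x\}$ and $T_x=S_x-\mu n/(2m)$. Condition on $(U_i)$, and group the times $t\le n$ by the value of $A_t$. The group sizes satisfy $n_g\le q$. By (\ref{slow}), two times at distance at most $q/2$ share a group with probability at least $1/3$, so $\E\sum_gn_g^2\ge nq/6$.

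The contributions of the groups to $S_x$ are conditionally independent and bounded by $q$. That of group $g$ has mean $\mu n_g/(2m)$, and second moment between $n_g^2/(4m)$ and $n_g^2/(2m)$. Its variance is therefore at least $n_g^2/(8m)$. With $v=\sqrt{nq/m}=nb/m\ge q$, we obtain
\[
\E T_x=0,\qquad v^2/48\le\E T_x^2\le v^2/2,\qquad\E T_x^4\le\tfrac34v^4+2q^2v^2\le3v^4 .
\]
H\"older's inequality now gives an absolute constant $c_3\in(0,1)$ such that
\begin{equation}\label{mom}
\E\sum_{x\in E}|T_x|\ge2c_3nb,\qquad\text{while}\qquad\E\sum_{x\in E}S_x^2\le2n^2b^2/m .
\end{equation}

\emph{Step 4: the absolute loss.} Take $\mu=c_3b/2$. Here $\ell(h(x),y)=1-h(x)y$ and $h^*\equiv1$. Compare $\widehat h_n$ with the network of Step 2 that fits the signs of the $S_x$, with $a=1$. This gives
\[
\sum_x(1-\widehat h_n(x))(-S_x)\ge\sum_x(|S_x|-S_x)-n\eta .
\]
The expectation of the right side is at least $2c_3nb-2\mu n-n\eta\ge c_3nb/2$. By the Cauchy--Schwarz inequality and (\ref{mom}), $\E\sum_x(1-\widehat h_n(x))^2\ge c_3^2m/8$. As $0\le1-\widehat h_n\le2$,
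\[
\E\big[R(\widehat h_n)-R(h^*)\big]=\frac\mu{2m}\,\E\sum_x(1-\widehat h_n(x))\ge\frac{\mu c_3^2}{32}\ge cb .
\]

\emph{Step 5: the squared loss.} Take $\mu=0$, so that $h^*\equiv0$. Compare $\widehat h_n$ with the network that fits $a\,\mathrm{sign}(S_x)$, where $a=c_3b$. Dropping the term $\sum_t\widehat h_n(X_t)^2\ge0$, we get
\[
2\sum_xS_x\widehat h_n(x)\ge2a\sum_x|S_x|-na^2-4n\eta .
\]
The expectation of the right side is at least $3na^2-4n\eta\ge2na^2$. By the Cauchy--Schwarz inequality and (\ref{mom}),
\[
\E\big[R(\widehat h_n)-R(h^*)\big]=\frac1{2m}\,\E\sum_x\widehat h_n(x)^2\ge\frac{a^4}{4b^2}\ge cb^2 .
\]
\qed

\subsection{Proof of Corollary \ref{cor}}
For admissible pairs, $N^L\ge V$. For $L=L_0$ we also have $N^L\le V^C$.

In case (a), $\tau(N^{-cL})\asymp\tau(N^{-CL})\asymp(L\log N)^{1/\beta}$, which gives the first formula. This quantity is at least $(\log V)^{1/\beta}$, and is of that order when $L=L_0$. Optimizing in $V$ gives the second formula.

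In case (b), $N^{aL/\gamma}\le\tau(N^{-aL})\le2N^{aL/\gamma}$. This gives the last two assertions. It also gives $\tau(N^{-cL})\ge V^{c/\gamma}$ in general, and $\tau(N^{-CL_0})\le2V^{C'/\gamma}$. Optimizing in $V$ gives the bounds on $\mathcal E_n^*$.\qed

\subsection{Proof of Theorem \ref{thC}}
Let the $Y_t$ be i.i.d.\ signs with mean $1/2$. For $j\ge1$, let $(\zeta_{j,t})_t$ be a $q_j$-slowed sequence of fair signs, with all these sequences independent. Set
\[
q_j=n_j^2,\qquad\rho_j=4B_{n_j}^{-L_{n_j}},\qquad b_{j,t}=\ind\{\zeta_{j,t}Y_t=1\},\qquad X_t=\sum_{j\ge1}\rho_jb_{j,t}.
\]
At a fixed time, the $b_{j,t}$ are independent fair bits, independent of $Y_t$. So $h^*\equiv1$, and the excess risk of $h$ is $\frac12(1-\int h\,dP_{X_0})$.

Write $\mathcal G_j$ for the class at the sample size $n_j$. Let $\Lambda_j\ge1$ bound the Lipschitz constants in $\mathcal G_j$, and put $\rho_0=\Lambda_0=1$. Choose $n_1<n_2<\dots$ recursively, so large that:
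\begin{itemize}
\item $\rho_j\le n_j^{-j}$ and $\rho_j\le\rho_{j-1}/(8j\Lambda_{j-1})$;
\item $N_{n_j}\ge3\cdot2^j$ and $S_{n_j}-L_{n_j}\ge9\cdot2^j$;
\item with probability at least $1-1/j$, each value of $(Y_t,b_{1,t},\dots,b_{j-1,t})$ has frequency at least $2^{-j-2}$ among $t\le n_j$.
\end{itemize}
The first two conditions can be met by the hypotheses. The third can be met by the ergodic theorem, since each value has probability at least $2^{-j-1}$.

\medskip
(a) The process is a factor of an i.i.d.\ process, so it is stationary and ergodic. For a lag $r$, let $j(r)$ be the first $j$ with $q_j>r$. Apply Lemma \ref{hide} with $\omega_t=(Y_t,(\zeta_{j,t})_{j<j(r)})$. We may take
\[
\epsilon(r)=\sum_{j\ge j(r)}\rho_j\le2\rho_{j(r)}\le2r^{-j(r)/2},
\]
and $j(r)\to\infty$.

\medskip
(b) Put $X_t^{(j)}=\sum_{i\le j}\rho_ib_{i,t}$. It is uniform on a set $E_j$ of $2^j$ points. For every $h\in\mathcal G_j$,
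\begin{equation}\label{trunc}
|h(X_t)-h(X_t^{(j)})|\le2\Lambda_j\rho_{j+1}\le1/j .
\end{equation}
Let $E_j'\subset E_j$ be the half of the points whose last bit is $1$, and define
\[
h_j(x)=-1+\frac2{\rho_j}\sum_{z\in E_j'}(\rho_j-|x-z|)_+ .
\]
The tents have disjoint supports, so $|h_j|\le1$ and $h_j(X_t^{(j)})=\zeta_{j,t}Y_t$. Each tent is a combination of three ReLUs with coefficients $1,-2,1$. The factor $2/\rho_j=B_{n_j}^{L_{n_j}}/2$ is spread over the remaining $L_{n_j}$ affine maps, with one neuron in each later layer. Hence $\pm h_j\in\mathcal G_j$.

By (\ref{slow}), with probability tending to $1$, the sign $\zeta_{j,t}$ takes a single value $\zeta$ for $1\le t\le n_j$, and the frequency condition holds. On this event $Y_t=\zeta h_j(X_t^{(j)})$, and each point of $E_j$ occurs as $X_t^{(j)}$ with frequency at least $2^{-j-2}$.

By (\ref{trunc}), every ERM satisfies $\widehat R_{n_j}(\widehat h_{n_j})\le\widehat R_{n_j}(\zeta h_j)\le1/j$. Using (\ref{trunc}) again,
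\[
2^{-j}\sum_{x\in E_j}\big|\widehat h_{n_j}(x)-\zeta h_j(x)\big|\le8/j .
\]
The function $h_j$ has mean zero on $E_j$. Therefore $|\int\widehat h_{n_j}\,dP_{X_0}|\le9/j$, and the excess risk tends to $1/2$ in probability.\qed

\end{document}
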